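# Robust Estimation for Random Walks with Randomly Timed Outliers: What Can Be Recovered, and How Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A process with independent and identically distributed increments is recorded at $n$ time points. Independently, with a fixed probability $0<\varepsilon<1/2$, each recorded value is replaced by an outlier that may depend on the whole path. For independent observations such contamination causes a bias that no estimator can remove. Here, in contrast, every finite moment of the increment law can be estimated consistently. Conversely, on the laws with a finite $p$-th moment, a consistently estimable functional that is continuous in the $p$-Wasserstein distance depends only on the first $p$ moments. Under a tail constraint $Ee^{\omega(|Y|)}\le B$ with a regular weight $\omega$, the whole law is consistently estimable if and only if $\int_1^\infty\omega(y)y^{-2}dy=\infty$. In regular parametric models with exponential moments, we estimate the mean, the variance and the remaining parameters at the rates $n^{-1/2}$, $n^{-1/4}$ and $1/\log n$. These rates are minimax under an additional smoothness and tail condition on the densities.

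***Keywords –*** Independent Increment Process; Huber Contamination; Replacement Outliers; Moment Problem; Minimax Rate; Stochastic Geyser Problem.

## 1 Introduction

Classical robust statistics starts from an independent and identically distributed (IID) sample in which each observation is replaced, with probability $\varepsilon$, by something arbitrary. Two nearby model distributions can then generate the same data, so no estimator is consistent for fixed $\varepsilon>0$. Observations from a stochastic process, however, constrain one another, and one may ask whether this redundancy removes the bias.

We answer this question for independent increment processes (IIPs) observed at the time-stamps $t_i=i$. Write $X_0=0$ and $X_i=Y_1+\dots+Y_i$. Unless stated otherwise, the increments $Y_i$ are IID with law $F$, as for any Lévy process.

**Definition 1.1 (Contaminated record).** A random vector $W=(W_1,\dots,W_n)$ is an *$\varepsilon$-contaminated record* of $X=(X_1,\dots,X_n)$ if there are IID Bernoulli$(\varepsilon)$ variables $Z_1,\dots,Z_n$, independent of $X$, such that $W_i=X_i$ whenever $Z_i=0$.

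Only $W$ is observed. The outlying values may depend on $X$, $Z$, $F$, $n$ and on additional randomness.

### 1.1 Motivation: Inconsistency of the MDPDE

Hore and Ghosh (2022) estimate the parameters of an IIP by applying the minimum density power divergence estimator (MDPDE) to the observed increments. For a drifted Brownian motion and a tuning parameter $\alpha>0$, the scale equation of this estimator is
$$\frac1n\sum_{i=1}^n(u_i^2-1)e^{-\alpha u_i^2/2}+\frac{\alpha}{(1+\alpha)^{3/2}}=0,\qquad u_i=\frac{W_i-W_{i-1}-\mu}{\sigma},\quad W_0=0 .$$
Take $W_i=X_i+niZ_i$. At the true parameter, the left side tends to $\{1-(1-\varepsilon)^2\}\alpha(1+\alpha)^{-3/2}>0$. It is also locally Lipschitz in $(\mu,\sigma)$, uniformly in the data. So no sequence of roots is consistent.

If the increments themselves are contaminated, as in the simulations of that paper, the problem is the classical one and a bias is unavoidable. An error in a recorded value is different, because it enters two consecutive increments with opposite signs. An estimator that ignores the order of the increments cannot see this pairing.

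### 1.2 Literature Survey

The gross error model is due to Huber (1964). Chen, Gao and Ren (2018) give a general form of the resulting lower bound for IID data. The MDPDE was introduced by Basu et al. (1998) and extended to non-homogeneous data by Ghosh and Basu (2013). Barick (2026) studies it for multivariate diffusions.

For time series, Künsch (1984) and Martin and Yohai (1986) analyse infinitesimal contamination. Definition 1.1 is a version of the replacement model of the latter paper. Yang and Sandberg (2026) restore consistency in contaminated dynamic models, assuming that the outliers are asymptotically excluded from the retained subsample. We make no such assumption.

The closest earlier work concerns Rényi's stochastic geyser problem. Bártfai (1966) showed that a law with exponential moments is determined by its partial sums observed with errors of size $o(\log n)$; see also Erdős and Rényi (1970). Komlós, Major and Tusnády (1975) showed that errors of order $\log n$ can destroy this information. Halász and Major (1977) showed that, without tail assumptions, even bounded errors can do so.

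Our results are counterparts of this theory for outliers, and we claim no priority for analogous statements under bounded errors. Neither error model contains the other. Outliers are unrestricted in size, but the record must be exactly correct on a random set of times that is independent of the path.

### 1.3 Our Contributions

For fixed $0<\varepsilon<1/2$ and IID increments, we prove the following.

1. Every finite moment of $F$ is consistently estimable, without knowing $\varepsilon$. Among Wasserstein-continuous functionals on the laws with $p$ moments, only functions of those moments can be estimable (Theorem 3.1).
2. On a class defined by a regular tail weight, $F$ itself is estimable exactly when the weight satisfies the classical integral test for determinacy of the moment problem (Theorem 3.4).
3. In a regular parametric model with exponential moments, every parameter is estimable at rate $1/\log n$. Under the smoothness and tail condition (A2), this is the minimax rate for every coordinate other than the mean and the variance. Those two have rates $n^{-1/2}$ and $n^{-1/4}$ (Theorem 3.5).

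The first result reverses the usual picture, in which moments are the standard example of what outliers destroy.

Our upper bounds use the idea, due to Bártfai and to Erdős and Rényi, of looking at large deviations over short windows. The main tool for the lower bounds is Lemma 3.2. It converts a decomposition of the score function into contaminations that are hard to distinguish, and it applies to arbitrary dependent data.

## 2 The Proposed Estimators for Independent Increment Processes

### 2.1 Estimating the Cumulants without Tail Assumptions

For large $n$, put
$$b=\lceil\log\log n\rceil,\qquad K=b^2,\qquad \ell=\lceil\sqrt{\log n}\,\rceil,\qquad q=\lfloor n/(b\ell)\rfloor .$$
Let $M_j$ be a median of $W$ over the $j$-th block $\{(j-1)b+1,\dots,jb\}$, and let $M_0=0$. With $\psi(x)=\max\{-3,\min(3,x/K)\}$, define
$$S_r=\sum_{j=(r-1)\ell+1}^{r\ell}\psi(M_j-M_{j-1}),\qquad \widehat\Lambda(s)=\frac1{b\ell}\log\Big(\frac1q\sum_{r=1}^qe^{sS_r}\Big).$$
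We estimate the first $p$ cumulants $\kappa_1,\dots,\kappa_p$ of $F$ by solving the invertible linear system
$$\sum_{j=1}^p\frac{\widehat\kappa_j}{j!}\Big(\frac sK\Big)^j=\widehat\Lambda(s),\qquad s=1,\dots,p. \tag{2.1}$$
Within each $S_r$, the errors of the medians telescope, except at rare blocks whose effect is limited by $\psi$.

### 2.2 Refining the Estimator for Light-Tailed Increments

With exponential moments, each position can be reconstructed up to an error of order one. We use intersections of intervals, in the spirit of Lepskii (1990).

Fix $A>0$. For $1\le i,b\le n$, let $M_{i,b}$ be a median of $W$ over a fixed window of $b$ consecutive indices in $\{1,\dots,n\}$ that contains $i$. For integers $b>n$, put $M_{i,b}=0$. The intervals
$$\mathcal C_{i,r}=\bigcap_{b>r}[M_{i,b}-Ab,\;M_{i,b}+Ab],\qquad r=0,1,\dots,$$
increase with $r$, and $\mathcal C_{i,n}$ is nonempty. Let $\widehat X_i$ be the midpoint of the first nonempty one, and let $\widehat X_0=0$.

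**Lemma 2.1.** *Let $\varepsilon<1/2$. Suppose that the $Y_i$ are independent, not necessarily identically distributed, with $Ee^{a_0|Y_i|}\le B$, and that $A\ge(1+\log B)/a_0$. Then every contaminated record satisfies*
$$|\widehat X_i-X_i|\le2AL_i,\qquad Ee^{c_\varepsilon L_i}\le C_\varepsilon .$$
*Here $L_i$ is a function of $(Y,Z)$ and $A$ alone, and the positive constants $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$.*

All lemmas are proved in Appendix B.

## 3 Asymptotic Results

### 3.1 A General Formulation: Main Theorem

From now on, $0<\varepsilon<1/2$ is fixed. A functional $T$ is *consistently estimable* on a class $\mathcal F$ if some estimator converges in probability to $T(F)$ for each $F\in\mathcal F$, uniformly over contaminated records. It is *uniformly* consistently estimable if the convergence is also uniform in $F$.

Let $\mathcal P_p$ be the set of laws with a finite $p$-th absolute moment. Convergence in the Wasserstein distance $\mathcal W_p$ means weak convergence together with convergence of that moment.

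**Theorem 3.1 (Main Result).** *Let $p\ge1$ be an integer.*

1. *For $F\in\mathcal P_p$ and $j\le p$, we have $\widehat\kappa_j\to\kappa_j(F)$ in probability. The convergence is uniform over contaminated records and over any class of laws on which $|Y|^p$ is uniformly integrable. In particular, the first $p$ moments are consistently estimable on $\mathcal P_p$.*
2. *Let $T:\mathcal P_p\to\mathbb R$ be $\mathcal W_p$-continuous and consistently estimable on $\mathcal P_p$. Then $T(F)=T(G)$ whenever $F$ and $G$ have the same first $p$ moments.*

Laws with a prescribed mean are weakly dense. So Part 2 implies that no nonconstant weakly continuous functional is consistently estimable on $\mathcal P_1$.

The restriction $\varepsilon<1/2$ is necessary. Interleaving two independent walks according to fair coin tosses produces a $1/2$-contaminated record of both.

### 3.2 Proof of Theorem 3.1

We need two lemmas. Write $X_{-t}$ for the vector of all positions other than $X_t$. At an interior time $t$, conditioning on $X_{-t}$ fixes $Y_t+Y_{t+1}$ and all the other increments.

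**Lemma 3.2.** *Let $p_s$, $0\le s\le\delta$, be positive densities for $(X_1,\dots,X_N)$ such that $s\mapsto p_s$ is differentiable in $L^1$. Suppose that there are $\lambda,\gamma>0$ such that, for every $s$, the score has a decomposition*
$$\frac{\dot p_s}{p_s}=\sum_{t=1}^Nw_t+r,\qquad E_s[w_t\mid X_{-t}]=0,\qquad E_s\big[|w_t|\,\big|\,X_{-t}\big]\le\lambda,\qquad E_s|r|\le\gamma .$$
*If $2\lambda\delta\le\varepsilon$, then $p_0$ and $p_\delta$ have $\varepsilon$-contaminated records whose laws are within total variation distance $\gamma\delta$.*

**Lemma 3.3.** *Let $a>2$, and let $k$ be the density proportional to $(1+y^2)^{-a/2}$. Suppose that the increments have a density $f$ with $c_0k\le f\le C_0k$, where $c_0>0$. Then, for a constant $C=C(a,c_0,C_0)$ and all $\ell\ge1$:*

1. *$C^{-1}\ell^{-a}k\le f^{*\ell}\le C\ell^{a+1}k$.*
2. *Every bounded $u(Y_1,\dots,Y_\ell)$ with $E[u\mid X_\ell]=0$ can be written as $\sum_{t<\ell}w_t$, where $E[w_t\mid X_{-t}]=0$ and $\|w_t\|_\infty\le C\ell^{3a+1}\|u\|_\infty$.*

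We always apply Lemma 3.2 with $N=2^J\in[n,2n)$ and then discard the last $N-n$ coordinates. The letter $I$ denotes a dyadic block of $\{1,\dots,N\}$, with left and right halves $I'$ and $I''$.

**Proof of Part 1 (Consistency).** Fix $s\in\{1,\dots,p\}$. By (2.1), it suffices to show that
$$\widehat\Lambda(s)=\sum_{j=1}^p\frac{\kappa_j}{j!}\Big(\frac sK\Big)^j+o_P(K^{-p}). \tag{3.1}$$
All the estimates below have the uniformity claimed in the theorem.

*Step 1: removing the outliers.* Let $U_j=X_{jb}-X_{(j-1)b}$. Put $\beta_j=1$ if $\sum Z_i\ge b/2$ or $\sum|Y_i|>K$ on block $j$, and put $\beta_j=0$ otherwise. Set $\beta_0=0$.

When $\beta_j=0$, the median $M_j$ lies between two uncontaminated positions of the block. Hence $e_j=(1-\beta_j)(M_j-X_{jb})/K$ belongs to $[-1,1]$. If $\beta_j=\beta_{j-1}=0$, neither $M_j-M_{j-1}$ nor $U_j$ is clipped by $\psi$. So in all cases
$$|\psi(M_j-M_{j-1})-\psi(U_j)-e_j+e_{j-1}|\le8(\beta_j+\beta_{j-1}).$$
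Summing over the $\ell$ blocks that make up $S_r$ gives
$$e^{-10s}\prod_j\zeta_j^-\le e^{sS_r}\le e^{10s}\prod_j\zeta_j^+,\qquad \zeta_j^\pm=\exp\{s\psi(U_j)\pm16s\beta_j\}.$$

For each sign, the $\zeta_j^\pm$ are IID, lie in $[e^{-19s},e^{19s}]$, and do not involve the outlying values. Since $e^{76s\ell}=o(q)$, Chebyshev's inequality shows that the averages over $r$ of the products are $(E\zeta_1^\pm)^\ell(1+o_P(1))$. Therefore, with probability tending to one,
$$b\widehat\Lambda(s)=\log Ee^{s\psi(U_1)}+O(E\beta_1)+O(1/\ell). \tag{3.2}$$

*Step 2: truncating the increments.* Let $Y_i'=Y_i\mathbf 1\{|Y_i|\le K/(4p)\}$ and $V=K^{-1}\sum_{i\le b}|Y_i'|$. The probability that $Y_i'\ne Y_i$ for some $i\le b$ is $o(bK^{-p})$.

Put $t=2p\log b$, so that $e^{t|Y_i'|/K}\le\sqrt b$. The inequality $e^x\le1+xe^x$ gives
$$Ee^{tV}\le\exp\{tb^{3/2}E|Y|/K\}=O(1).$$
Consequently, for large $n$,
$$E[e^{sV};V>1]\le e^{s-t}Ee^{tV}=O(K^{-p}).$$
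Hoeffding's inequality gives $P(\sum_{i\le b}Z_i\ge b/2)\le e^{-b(1-2\varepsilon)^2/2}$. If nothing is truncated and $V\le1$, then $\psi(U_1)=\sum_{i\le b}Y_i'/K$. It follows that
$$E\beta_1=o(bK^{-p}),\qquad Ee^{s\psi(U_1)}=\big(Ee^{sY_1'/K}\big)^b+o(bK^{-p}). \tag{3.3}$$

*Step 3: expansion.* Uniform integrability gives $E|Y_1'|^{p+1}=o(K)$ and $E(Y_1')^j-EY^j=o(K^{j-p})$ for $j\le p$. By Taylor's formula,
$$\log Ee^{sY_1'/K}=\sum_{j=1}^p\frac{\kappa_j}{j!}\Big(\frac sK\Big)^j+o(K^{-p}).$$
Since $1/\ell=o(K^{-p})$, this expansion together with (3.2) and (3.3) proves (3.1). $\square$

**Proof of Part 2 (Converse).** Let $F$ and $G$ have the same first $p$ moments. Take $k$ as in Lemma 3.3 with $a=p+3/2$, so that $k$ has a finite $p$-th moment.

*Step 1: making the characteristic functions agree near zero.* Fix $\chi_1,\dots,\chi_p\in C_c^\infty$ with $\int y^i\chi_j=\mathbf 1\{i=j\}$ for $0\le i\le p$. Given $0<\eta<1$, choose densities $f^\circ,g^\circ\in C_c^\infty$ within $\mathcal W_p$-distance $\eta$ of $F$ and $G$. Choose them so close that the numbers $d_j=\int y^j(g^\circ-f^\circ)$ satisfy $|\sum_jd_j\chi_j|\le\eta k/4$. The function
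$$h^\circ=(1-\eta)\Big(g^\circ-f^\circ-\sum_jd_j\chi_j\Big)$$
has vanishing moments of orders $0,\dots,p$. It is therefore the $(p+1)$-th derivative of a function in $C_c^\infty$.

Let $\phi$ be a real Schwartz function whose Fourier transform equals one near zero, and put $\phi_R(y)=\phi(y/R)/R$. Moving the derivatives onto $\phi_R$ gives, for $R\ge1$,
$$|h^\circ*\phi_R(y)|\le CR^{-p-2}(1+|y|/R)^{-a}\le C'R^{-1/2}k(y).$$
Fix $R$ so large that this is at most $\eta k/4$. Define
$$h=h^\circ-h^\circ*\phi_R,\qquad f_s=(1-\eta)f^\circ+\eta k+sh,\quad 0\le s\le1 .$$
Then $h$ is a Schwartz function whose Fourier transform vanishes on an interval $[-u_0,u_0]$. Moreover, $|f_1-(1-\eta)g^\circ-\eta k|\le\eta k/2$. Thus all the $f_s$ are densities lying between $\eta k/2$ and a fixed multiple of $k$.

As $\eta\to0$, we have $f_0\to F$ and $f_1\to G$ in $\mathcal W_p$. So it suffices to prove that $T(f_0)=T(f_1)$ for fixed $\eta$. The constants below do not depend on $s$ or $N$.

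*Step 2: long sums carry exponentially little of the score.* On $|u|\ge u_0$, the characteristic functions of the $f_s$ are bounded in modulus by some $r_0\in(0,1)$. Each of their derivatives is also bounded there. For the component $k$, this follows from the integrability of $(1+|y|)^mk^{(m)}$ for every $m$.

Fourier inversion, with $p+2$ integrations by parts, now gives
$$|h*f_s^{*(\ell-1)}|\le C\ell^{p+2}r_0^\ell\,k .$$
For a block $I$ of length $\ell$, define
$$G_I=E_s\Big[\sum_{i\in I}\frac h{f_s}(Y_i)\,\Big|\,\sum_{i\in I}Y_i\Big]=\ell\,\frac{h*f_s^{*(\ell-1)}}{f_s^{*\ell}}\Big(\sum_{i\in I}Y_i\Big).$$
By Lemma 3.3(1), $\|G_I\|_\infty\le C\ell^{p+3+a}r_0^\ell$.

*Step 3: hiding the score.* The score of the $N$ increments equals
$$\sum_{|I|\ge2}(G_{I'}+G_{I''}-G_I)+G_{\{1,\dots,N\}} .$$
Each bracket has conditional mean zero given $\sum_{i\in I}Y_i$. Lemma 3.3(2) distributes it over the times interior to $I$.

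Each time is interior to at most one block of each length, and the factor $r_0^{\ell/2}$ makes the resulting bounds summable over $\ell$. So Lemma 3.2 applies with $\lambda$ independent of $N$ and with $\gamma=CN^{p+3+a}r_0^N\to0$.

Whenever $|s-s'|\le\varepsilon/(2\lambda)$, the laws $f_s$ and $f_{s'}$ therefore have contaminated records whose total variation distance tends to zero. Consistency forces $T(f_s)=T(f_{s'})$. Finitely many such steps give $T(f_0)=T(f_1)$. $\square$

### 3.3 Special Case I: Increment Laws under a Tail Constraint

Call $\omega:[0,\infty)\to[0,\infty)$ a *regular weight* if it is continuous and nondecreasing, $\omega(0)=0$, $\omega(e^t)$ is convex in $t$, and $\omega(y)/\log y\to\infty$. For $B>1$, let
$$\mathcal F(\omega,B)=\{F:E_Fe^{\omega(|Y|)}\le B\}.$$

**Theorem 3.4 (Recovery of the whole law).** *Let $\omega$ be a regular weight.*

1. *If $\int_1^\infty\omega(y)y^{-2}dy=\infty$, then $F$ is uniformly consistently estimable on $\mathcal F(\omega,B)$ in the Lévy metric.*
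2. *If the integral is finite, then $\mathcal F(\omega,B)$ contains two laws $F_+\ne F_-$ with the following property. For every $n$, some contaminated record of the $F_+$-walk has exactly the law of the uncontaminated $F_-$-walk.*

Thus a weight growing like $y/\log y$ permits consistent estimation, while one growing like $y/\log^2y$ does not. The proof is in Appendix A.1.

### 3.4 Special Case II: Smooth Parametric Families

Let $\Theta\subset\mathbb R^d$, $d\ge2$, be a compact box with nonempty interior. Write $\theta=(\mu,v,\beta_1,\dots,\beta_{d-2})$, where $\mu$ and $v$ are the mean and variance of the increment law. Assign the *order* $m=1$ to $\mu$, the order $m=2$ to $v$, and the order $m=3$ to each $\beta_j$.

**Specific assumptions for parametric families:**

**(A1)** The increments have densities $f_\theta$ with respect to a measure $\nu$. For some $a_0>0$, the map $\theta\mapsto f_\theta$ into $L^1(e^{a_0|y|}d\nu)$ is injective and continuously differentiable, with an injective derivative at every point.

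**(A2)** The measure $\nu$ is Lebesgue measure, $f_\theta>0$, and $\rho=-f_\theta'/f_\theta$ has bounded continuous first and second derivatives. For each coordinate $\theta_j$, of order $m$,
$$\partial f_\theta/\partial\theta_j=(-1)^m(\tau f_\theta)^{(m)},$$
where $\tau=\tau_{\theta,j}$ and its first $m$ derivatives are bounded and continuous. All bounds are uniform in $\theta$.

The moments of $\partial f_\theta/\partial\theta_j$ of orders below $m$ vanish, so it is naturally an $m$-th derivative. The content of (A2) is smoothness and control of the tails. Examples are given in Section 4.

**Theorem 3.5 (Minimax rates).** *Let $r_{n,1}=n^{-1/2}$, $r_{n,2}=n^{-1/4}$ and $r_{n,3}=1/\log n$.*

1. *Under (A1), each coordinate of order $m$ has an estimator with error $O_P(r_{n,m})$, uniformly over $\Theta$ and over contaminated records.*
2. *Under (A1) and (A2), there is $c>0$ such that, for all large $n$, every estimator of that coordinate errs by at least $c\,r_{n,m}$ with probability at least $1/3$, for some $\theta$ and some contaminated record.*

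The proof is in Appendices A.2 and A.3. The exponent $1/4$ also arises for volatility under additive measurement noise (Gloter and Jacod, 2001).

## 4 Illustrations

### 4.1 Poisson Process

The motivating example of Hore and Ghosh (2022) has integrated intensity $\theta\sqrt t$. Its increments are not identically distributed, but Lemma 2.1 applies when $\theta$ has a known upper bound. The estimator $\widehat X_n/\sqrt n$ differs by $O_P(n^{-1/2})$ from the maximum likelihood estimator (MLE) $X_n/\sqrt n$ of the uncontaminated data. The standard error of that MLE has order $n^{-1/4}$. So no asymptotic efficiency is lost, for any $\varepsilon<1/2$.

### 4.2 Drifted Brownian Motion

For $N(\mu,v)$ increments, (A2) holds with $\tau=1$ for $\mu$ and $\tau=1/2$ for $v$. The estimator $\widehat X_n/n$ is within $O_P(1/n)$ of the uncontaminated MLE of $\mu$. The variance has minimax rate $n^{-1/4}$.

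### 4.3 A Lévy Process with Jumps

Let $X$ be the sum of three independent processes: a drifted Brownian motion, a Poisson process of intensity $\beta$, and a Lévy process with standard logistic increments. Parametrize by $(\mu,v,\beta)$, on a box where $\beta$ and the Brownian variance are positive. These coordinates are the first three cumulants, and (A1) holds for any $a_0<1$. We have $\partial_\mu f=-f'$, $\partial_vf=f''/2$ and
$$\partial_\beta f(y)=f(y-1)-f(y)+f'(y)-\tfrac12f''(y)=-\frac{d^3}{dy^3}\int_0^1\frac{(1-u)^2}2f(y-u)\,du .$$
The logistic density satisfies $|f^{(j)}|\le C_jf$ for every $j$, and convolution preserves these inequalities. They bound $f^{(j)}(y-u)/f(y)$ for $0\le u\le1$, which gives (A2). The minimax rate for the jump intensity $\beta$ is therefore $1/\log n$.

## 5 Conclusion

For a random walk with randomly timed outliers, consistent estimation is governed by the moments of the increment law. In the smooth light-tailed models of Theorem 3.5, the classical contamination bias disappears, although beyond the second moment it does so only logarithmically.

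The estimator of Section 2.1 is designed to settle what is possible, and we do not propose it for moderate samples. Our lower bounds use outliers that may depend on the future of the path. We have not proved rate lower bounds for lattice increments, nor found the sharp dependence of the constants on $\varepsilon$. Lemma 3.2 may be useful for these questions and for Markov processes.

## Appendix A: Proofs of Additional Theorems

### A.1 Proof of Theorem 3.4

*Part 1.* We use Carleman's criterion: a law with $\sum_k(EY^{2k})^{-1/(2k)}=\infty$ is determined by its moments (Akhiezer, 1965).

Put $H(t)=\omega(e^t)$ and $t_k=\inf\{t\ge0:H'(t)\ge k\}$, where $H'$ is the right derivative. Convexity gives $kt-H(t)\le kt_k$ for all $t$. Hence $E|Y|^k\le Be^{kt_k}$ on $\mathcal F(\omega,B)$. Also,
$$\sum_{k\ge1}e^{-t_k}\ge\int_0^\infty(H'(t)-1)e^{-t}dt=\int_1^\infty\frac{\omega(y)}{y^2}dy-\omega(1)-1=\infty .$$
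Since $t_k$ is nondecreasing, the sum over even $k$ also diverges. So every law in the class is determined by its moments.

The class is weakly compact, and every power of $|Y|$ is uniformly integrable on it. The cumulants are thus continuous and separate points. By compactness, for each $r>0$ there are $p$ and $\eta>0$ such that two laws in the class whose first $p$ cumulants differ by at most $\eta$ are within Lévy distance $r$.

Take a finite subset of the class whose cumulant vectors form an $\eta/4$-net. Select from it the law whose cumulants are closest to $(\widehat\kappa_1,\dots,\widehat\kappa_p)$. By Theorem 3.1(1), its error is at most $r$ with probability tending to one, uniformly. Letting $r$ decrease slowly enough with $n$ proves Part 1.

*Part 2.* We combine Ingham's (1934) product construction with the classical fact that distinct laws can have the same convolution square (see Feller, 1971, Chapter XV).

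Let $y_k=\min\{y:\omega(y)\ge k\}$. Then $\sum_{k\ge1}1/y_k=\int_0^\infty\lfloor\omega(y)\rfloor y^{-2}dy<\infty$. Define
$$g(y)=\prod_{k\ge1}\frac{\sin(ey/y_k)}{ey/y_k}.$$
Every factor has modulus at most one, and those with $y_k\le|y|$ have modulus at most $1/e$. So $|g(y)|\le e^{1-\omega(|y|)}$, and the density $f=g^2/\int g^2$ satisfies $\int e^{\omega(|y|)}f<\infty$.

The function $g$ is the characteristic function of a sum of independent uniform variables. Therefore the Fourier transform of $f$ vanishes outside $[-L,L]$, where $L=2e\sum_k1/y_k$. The transform of $h(y)=f(y)\cos(3Ly)$ vanishes on $[-L,L]$. Hence $\int h=0$ and $f*h=0$.

The distinct densities $f_\pm=f\pm\varepsilon h/4$ thus satisfy $f_+*f_+=f_-*f_-$. The positions at even times have the same law under both. Given those positions, the odd positions are independent. The conditional density of $Y_{2j-1}$, given $Y_{2j-1}+Y_{2j}=x$, is
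$$q_\pm(y)=\frac{f_\pm(y)f_\pm(x-y)}{f_+*f_+(x)},\qquad\text{and}\qquad q_-\ge\Big(\frac{1-\varepsilon/4}{1+\varepsilon/4}\Big)^2q_+\ge(1-\varepsilon)q_+ .$$

Run the $f_+$-walk, with one extra step if $n$ is odd. At every odd $i$ with $Z_i=1$, draw $W_i-X_{i-1}$ from the density $\{q_--(1-\varepsilon)q_+\}/\varepsilon$. Leave all other values unchanged. The record has the law of the $f_-$-walk.

Finally, multiply both walks by a small positive constant. By dominated convergence, both increment laws then belong to $\mathcal F(\omega,B)$. $\square$

### A.2 Proof of Theorem 3.5, Part 1

Choose $B\ge2$ with $E_\theta e^{a_0|Y|}\le B$ on $\Theta$. Construct $\widehat X$ with $A=(2+4\log B)/a_0$, and put $L_0=0$.

*Mean and variance.* By Lemma 2.1, $\widehat X_n/n=\mu+O_P(n^{-1/2})$.

Let $k=\lceil\sqrt n\rceil$, and let $\widehat v$ be the sample variance of $(\widehat X_{jk}-\widehat X_{(j-1)k})/\sqrt k$ for $j\le n/k$. The sample standard deviation is a seminorm. By Lemma 2.1, $\sqrt{\widehat v}$ therefore differs by $O_P(k^{-1/2})$ from the same statistic computed from $X$. The normalized block sums of $X$ have bounded fourth central moments, so their sample variance is $v+O_P(\sqrt{k/n})$. Thus $\widehat v=v+O_P(n^{-1/4})$.

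*The cumulant generating function.* Let $\Lambda_\theta(s)=\log E_\theta e^{sY}$, and fix $0<s\le s_0=\min\{a_0/2,c_\varepsilon/(4A)\}$. With $\ell=\lfloor\log n/(6\log B)\rfloor$ and $q=\lfloor n/\ell\rfloor$, define
$$\widetilde\Lambda(s)=\frac1\ell\log\Big(\frac1q\sum_{j=1}^qe^{s(\widehat X_{j\ell}-\widehat X_{(j-1)\ell})}\Big).$$
Put $V_j=\exp\{s(X_{j\ell}-X_{(j-1)\ell})-\ell\Lambda_\theta(s)\}$ and $\eta_j=2A(L_{j\ell}+L_{(j-1)\ell})$. The $V_j$ are IID with mean one. Since $e^{\Lambda_\theta(s)}\ge1/B$, we have $EV_j^2\le B^{3\ell}\le\sqrt n$. So their average $\bar V$ tends to one in probability.

Under the measure $V_j\,dP$, the increments remain independent of one another and of $Z$, and they satisfy $Ee^{a_0|Y_i|/2}\le B^2$. Lemma 2.1 applies to this measure with the same $A$. By the Cauchy–Schwarz inequality, $E[V_je^{s\eta_j}]$ and $E[V_j\eta_j]$ are bounded. Using Jensen's inequality for the lower bound,
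$$\bar V\exp\Big(-\frac s{q\bar V}\sum_jV_j\eta_j\Big)\le e^{\ell(\widetilde\Lambda(s)-\Lambda_\theta(s))}\le\frac1q\sum_jV_je^{s\eta_j}.$$
Markov's inequality now gives $\widetilde\Lambda(s)-\Lambda_\theta(s)=O_P(1/\log n)$, uniformly.

*Inversion.* Consider the compact set of triples $(\theta,\theta',u)$ with $\|u\|=1$ and $\theta-\theta'=\|\theta-\theta'\|u$. For each $s$, the function
$$\int_0^1u^{\mathsf T}\nabla_\theta\Lambda_{\theta'+t(\theta-\theta')}(s)\,dt$$
is continuous on this set. By (A1) and uniqueness of Laplace transforms, at each triple it is nonzero for some $s\in(0,s_0]$. A finite subcover gives points $s_1,\dots,s_r$ such that
$$\|\theta-\theta'\|\le C\max_{j\le r}|\Lambda_\theta(s_j)-\Lambda_{\theta'}(s_j)| .$$
A minimizer over $\Theta$ of $\max_j|\widetilde\Lambda(s_j)-\Lambda_\theta(s_j)|$ therefore has error $O_P(1/\log n)$. $\square$

### A.3 Proof of Theorem 3.5, Part 2

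We apply Lemma 3.2 along a segment of length $\delta$ in the direction of a coordinate of order $m$. If $2\lambda\delta\le\varepsilon$ and $\gamma\delta\le1/3$, then every estimator errs by at least $\delta/2$ with probability at least $1/3$ at one of the two endpoints.

The decomposition of the score is an infinitesimal analogue of the dyadic scheme of Komlós, Major and Tusnády (1975). Constants are uniform in $\theta$ and $N$.

*Step 1: preliminaries.* Let $L=\sup|\rho'|$. Taylor's formula gives $f(y-u)\ge f(y)e^{u\rho(y)-Lu^2/2}$. Integrating in $y$,
$$Ee^{u\rho(Y)}\le e^{Lu^2/2}\qquad(u\in\mathbb R).$$
The same bound then holds for $R_I=|I|^{-1/2}\sum_{i\in I}\rho(Y_i)$. Applying the argument to the conditional density proportional to $f(y)f(x-y)$ gives
$$E[(\rho(Y_t)-\rho(Y_{t+1}))^2\mid X_{-t}]\le2L. \tag{A.1}$$

Let $P(y)=\prod_if(y_i)$, and define the commuting operators
$$D_i\Phi=-P^{-1}\partial_i(P\Phi)=\rho(y_i)\Phi-\partial_i\Phi .$$
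Suppose that $\Phi$ is $C^1$ and that $\Phi$ and its gradient are bounded by polynomials in the $|\rho(y_i)|$. Integration by parts gives
$$E[D_i\Phi]=0,\qquad E[(D_t-D_{t+1})\Phi\mid X_{-t}]=0. \tag{A.2}$$
The second identity holds because $\partial_t-\partial_{t+1}$ is differentiation in $x_t$ with the other positions fixed.

By (A2), the score is $\sum_iD_i^m\tau(y_i)$. For $m=1$, its $L^2$ norm is at most $C\sqrt N$. Taking $w_t=0$ and $\delta=c/\sqrt N$ settles this case. Now let $m\in\{2,3\}$.

*Step 2: an exact identity.* Put
$$D_I=\frac1{|I|}\sum_{i\in I}D_i,\qquad \tau_I=\sum_{i\in I}\tau(y_i),\qquad G_I=D_I^m\tau_I,\qquad \Delta_I=\frac{D_{I'}-D_{I''}}2 .$$
We have $D_{I'}-D_I=\Delta_I=D_I-D_{I''}$. Factoring the differences of $m$-th powers gives
$$G_{I'}+G_{I''}-G_I=\Delta_I\Phi_I,\qquad \Phi_I=\sum_{j=0}^{m-1}D_I^{m-1-j}\big(D_{I'}^j\tau_{I'}-D_{I''}^j\tau_{I''}\big).$$
So, for any power of two $k$ with $2\le k\le N$, the score equals
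$$\sum_{2\le|I|\le k}\Delta_I\Phi_I+\sum_{|I|=k}G_I. \tag{A.3}$$
For $I=\{i_0+1,\dots,i_1\}$, summation by parts gives
$$\Delta_I=\sum_te_I(t)(D_t-D_{t+1}),\qquad e_I(t)=\frac{\min(t-i_0,\,i_1-t)_+}{|I|}\le\frac12 . \tag{A.4}$$

*Step 3: sizes of the terms.* For every block, $D_I=|I|^{-1/2}(R_I-\partial_u)$, where $\partial_u$ is the derivative along a unit vector. By (A2) and the Cauchy–Schwarz inequality, derivatives of $R_I$ of orders one and two along unit vectors are bounded. The same holds for derivatives of $\tau_I/|I|$ of orders $0,\dots,m$.

Write $\ell=|I|$ and $Q_I=1+|R_{I'}|+|R_{I''}|$. The product rule yields
$$|\Phi_I|+\|\nabla\Phi_I\|\le C\ell^{(3-m)/2}Q_I^{m-1},\qquad |G_I|\le C\ell^{1-m/2}Q_I^m. \tag{A.5}$$

*Step 4: the case $m=3$.* Take $k=N=2^J$ with $J\ge2$, and put
$$w_t^\circ=\sum_Ie_I(t)(D_t-D_{t+1})\Phi_I,\qquad \Gamma_t=\sum_{I\ni t,\,|I|\ge2}Q_I^2 .$$
By (A.1) and (A.5),
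$$H_t:=E\big[|w_t^\circ|\,\big|\,X_{-t}\big]\le C\,E[\Gamma_t^2\mid X_{-t}]^{1/2}.$$

Let $\{t\}=I_0\subset\dots\subset I_J$ be the blocks containing $t$. The variables $\xi_0=R_{I_0}$ and $\xi_j=R_{I_j\setminus I_{j-1}}$ are independent and uniformly sub-Gaussian. Since $R_{I_j}=(R_{I_{j-1}}+\xi_j)/\sqrt2$, Young's convolution inequality gives $\Gamma_t\le C\sum_{j=0}^J(1+\xi_j^2)$. Thus $Ee^{c\Gamma_t}\le e^{CJ}$, and hence $\|\Gamma_t\|_{L^J}\le CJ$.

By the conditional Jensen inequality, $\|H_t\|_{L^J}\le C_1J$. Therefore
$$E[H_t;H_t>4C_1J]\le C_1J\,4^{1-J}=4C_1J/N^2 .$$
Set $w_t=w_t^\circ\mathbf 1\{H_t\le4C_1J\}$. The indicator is a function of $X_{-t}$, so $w_t$ is conditionally centred by (A.2).

The remainder of the score consists of the discarded parts of the $w_t^\circ$ and of $G_{\{1,\dots,N\}}$. Its $L^1$ norm is $O(J/N+N^{-1/2})$. Lemma 3.2 applies with $\lambda=4C_1J$ and bounded $\gamma$. So we may take $\delta=c/\log N$.

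*Step 5: the case $m=2$.* Choose a power of two $k$ of order $\sqrt N$. Let $\chi$ be a smooth function equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For $|I|=\ell\le k$, put $M_\ell=(k/\ell)^{1/4}$ and
$$\widetilde\Phi_I=\Phi_I\,\chi(R_{I'}/M_\ell)\chi(R_{I''}/M_\ell),\qquad w_t=\sum_{2\le|I|\le k}e_I(t)(D_t-D_{t+1})\widetilde\Phi_I .$$
By (A.5), $|\widetilde\Phi_I|+\|\nabla\widetilde\Phi_I\|\le C\sqrt\ell\,M_\ell$. Summing over dyadic $\ell$ and using (A.1), we may take $\lambda=C\sqrt k$.

We have $\Delta_I=\ell^{-1/2}\{(R_{I'}-R_{I''})/\sqrt2-\partial_u\}$ for a unit vector $u$. Hence
$$|\Delta_I(\Phi_I-\widetilde\Phi_I)|\le CQ_I^2\mathbf 1\{Q_I>M_\ell\},$$
and the right side has $L^2$ norm at most $CM_\ell^{-4}=C\ell/k$. For blocks of a given length, the terms $\Delta_I(\Phi_I-\widetilde\Phi_I)$ are independent and centred, and so are the $G_I$. By (A.3), the remainder has $L^2$ norm at most
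$$C\sqrt{N/k}+C\sum_{\ell=2,4,\dots,k}\sqrt{N/\ell}\;\frac\ell k\le C'\sqrt{N/k}.$$
Both $\lambda$ and $\gamma$ are $O(N^{1/4})$, so we may take $\delta=cN^{-1/4}$. $\square$

## Appendix B: Proofs of the Lemmas

### B.1 Proof of Lemma 2.1

Fix $i$. Call $b\le n$ *bad* if $\sum Z_j\ge b/2$ or $\sum|Y_j|>Ab$ on the window defining $M_{i,b}$. Call $b>n$ bad if $\sum_{j\le n}|Y_j|>Ab$. If $b$ is not bad, then $|M_{i,b}-X_i|\le Ab$. By the inequalities of Hoeffding and Markov,
$$P(b\text{ is bad})\le e^{-b(1-2\varepsilon)^2/2}+B^be^{-a_0Ab}\le e^{-b(1-2\varepsilon)^2/2}+e^{-b}.$$

Let $L_i$ be one plus the largest bad $b$, with $L_i=1$ if there is none. A union bound gives the exponential moment.

The interval $\mathcal C_{i,L_i-1}$ contains $X_i$. Being nonempty, it also contains $\widehat X_i$. Its length is at most $2AL_i$. $\square$

### B.2 Proof of Lemma 3.2

Say that two laws on $\mathbb R^N$ are *$(\pi,\eta)$-linked*, where $\pi=(\pi_1,\dots,\pi_N)$, if they have a coupling $(X,X')$ with binary vectors $Z,Z'$ such that:

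- $Z$ is independent of $X$, and $Z'$ is independent of $X'$;
- each of $Z$ and $Z'$ has independent coordinates, the $t$-th having mean at most $\pi_t$;
- with probability at least $1-\eta$, we have $X_t=X_t'$ for all $t$ with $Z_t=Z_t'=0$.

*Step 1: links add.* Take links $(X,Z,X',Z')$ and $(X',\widetilde Z,X'',Z'')$, and make them conditionally independent given $X'$. Since $\widetilde Z$ is independent of $X'$, it is then independent of $(X,Z)$. Likewise, $Z'$ is independent of $(X'',Z'')$. So $Z\vee\widetilde Z$ and $Z'\vee Z''$ link $X$ to $X''$, and the parameters add.

*Step 2: a single site.* Suppose that two laws have the same marginal for $X_{-t}$. Suppose also that their conditional densities $f,g$ for $X_t$ are always within total variation distance $z\in(0,1/2)$. Put
$$h=(1-2z)\frac{\min(f,g)}{\int\min(f,g)}\le(1-z)\min(f,g).$$
Draw a common $X_{-t}$. Independently, let $(Z_t,Z_t')$ equal $(0,0)$, $(1,0)$ or $(0,1)$ with probabilities $1-2z$, $z$ and $z$.

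- In the first case, draw $X_t=X_t'$ from $h/(1-2z)$.
- In the second, draw $X_t$ from $f$ and $X_t'$ from $\{(1-z)g-h\}/z$.
- In the third, draw $X_t$ from $\{(1-z)f-h\}/z$ and $X_t'$ from $g$.

Given either value of $Z_t$, the position $X_t$ has conditional density $f$. The same holds for $Z_t'$, $X_t'$ and $g$. This is a link with $\pi_t=z$, all other $\pi_j=0$, and $\eta=0$.

*Step 3: a small change of parameter.* Fix $s$. Truncate each $w_t$ and recentre it given $X_{-t}$. This gives bounded, conditionally centred variables $\widetilde w_t$ with
$$E_s\big[|\widetilde w_t|\,\big|\,X_{-t}\big]\le2\lambda,\qquad \sum_tE_s|w_t-\widetilde w_t|\le\gamma/2 .$$
For small $|u|$, the functions $q_t=p_s(1+u\sum_{j\le t}\widetilde w_j)$, $0\le t\le N$, are densities bounded below by $p_s/2$. The pair $q_{t-1},q_t$ satisfies the hypothesis of Step 2 with $z=2\lambda|u|$.

By differentiability in $L^1$, the total variation distance between $q_N$ and $p_{s+u}$ is at most $\frac34\gamma|u|+o(|u|)$. A maximal coupling links these two laws with $\pi=0$. By Step 1, for all sufficiently small $|u|$, the densities $p_s$ and $p_{s+u}$ are linked with $\pi_t=2\lambda|u|$ and $\eta=\gamma|u|$.

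*Step 4: conclusion.* By compactness (Cousin's lemma), $[0,\delta]$ has a finite partition into intervals to each of which Step 3 applies from one of its endpoints. So $p_0$ and $p_\delta$ are linked with $\pi_t=2\lambda\delta\le\varepsilon$ and $\eta=\gamma\delta$. Use independent coins to enlarge $Z$ and $Z'$ until all their coordinates have mean $\varepsilon$.

Let $W_t=X_t'$ if $Z_t=1$, and $W_t=X_t$ otherwise. Let $W_t'=W_t$ if $Z_t'=1$, and $W_t'=X_t'$ otherwise. These are contaminated records of $X$ and $X'$, and they coincide with probability at least $1-\gamma\delta$. $\square$

### B.3 Proof of Lemma 3.3

We use the elementary bound $k(y+x)\le C(1+|x|)^ak(y)$. Note also that $m_1=E|Y|$ is bounded by a constant, since $a>2$.

If $\ell$ numbers add up to $y$, one of them has modulus at least $|y|/\ell$. Hence
$$f^{*\ell}(y)\le\ell\sup_{|x|\ge|y|/\ell}f(x)\le C\ell^{a+1}k(y).$$
Also, $|X_{\ell-1}|\le2\ell m_1$ with probability at least $1/2$. So $f^{*\ell}(y)=Ef(y-X_{\ell-1})\ge C^{-1}\ell^{-a}k(y)$. This proves Part 1.

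For Part 2, let $\bar f$ be $f$ conditioned on $|y|\le2\ell m_1$. Then $\bar f\le f/(1-1/(2\ell))$. Let $\mathcal A_t$ be the Markov kernel that replaces $(y_t,y_{t+1})$ by $(y',\,y_t+y_{t+1}-y')$, with $y'$ drawn from $\bar f$. It changes only the position $x_t$.

Applying $\mathcal A_1,\dots,\mathcal A_t$ in turn to $P=f^{\otimes\ell}$ produces the density
$$\prod_{i\le t}\bar f(y_i)\cdot f^{*(t+1)}(y_1+\dots+y_{t+1})\cdot\prod_{i>t+1}f(y_i).$$
On its support, $|y_1+\dots+y_t|\le2\ell^2m_1$. By Part 1, this density is at most $C\ell^{3a+1}P$.

Now define signed densities $\mu_0=uP$ and $\mu_t=\mathcal A_t\mu_{t-1}$. Since the kernels are positive, $|\mu_t|\le C\ell^{3a+1}\|u\|_\infty P$. The last one, $\mu_{\ell-1}$, is the product of $\prod_{i<\ell}\bar f(y_i)$ and the marginal density of the total sum under $\mu_0$. It vanishes because $E[u\mid X_\ell]=0$.

The functions $w_t=(\mu_{t-1}-\mu_t)/P$ therefore add up to $u$ and satisfy the required bound. They are conditionally centred because $\mathcal A_t$ preserves the marginal of $X_{-t}$. $\square$
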